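\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}[1]{\smallskip\noindent{\bf Proof of #1:}}
\newcommand{\eop}{\hfill$\blacksquare$\smallskip}
\DeclareMathOperator*{\avg}{avg}

\title{A Short Convergence Proof for a Hybrid Observer
with a Changing Neighbor Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained convergence proof is given for the hybrid
observer of Wang, Morse, Fullmer and Liu, in which $m$ synchronized
agents estimate the state of $\dot x=Ax$, $y_i=C_ix$,
$i\in\{1,2,\ldots,m\}$. The hypotheses are the original ones: the system
is jointly observable, no $C_i$ is zero, and the time-varying directed
neighbor graph is always strongly connected. It is shown that any
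prescribed exponential rate is attained with fast enough local observers
and enough iterations between event times. The proof rests on one
quadratic identity and one induction. It needs no expansion of matrix
products, no walks through all of the agents, and no compactness
argument. It yields an explicit rate, from which the original rate
formula is recovered. The original error bound is obtained from the
first event time on. Before that time it needs a constant factor in
general, and the cases in which it does not are identified.
\end{abstract}

\section{Introduction}

In \cite{wmfl}, Wang, Morse, Fullmer and Liu introduced an observer with
which a group of agents can estimate the state of a jointly observable
linear system over a changing, strongly connected network. The observer
is easy to describe. Each agent estimates the part of the state which it
can see, and the agents then reconcile their estimates by repeatedly
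averaging and projecting. The reason why it works is less easy to see.
The decisive step is a contraction theorem taken from \cite{mlm}, whose
proof expands a product of block matrices into polynomials in
projections and then finds terms in which every agent's projection
occurs.

The purpose of this paper is to do without that step. The idea is to
treat the agents' constraints {\em one at a time}. Fix an agent $a$. We
show that after $m-1$ iterations, any error vector which has lost little
of its length must lie close to agent $a$'s unobservable space. This is
a single scalar inequality, and it passes from neighbor to neighbor
regardless of what the other agents' projections are. Adding the
inequalities over $a$ and using joint observability gives the
contraction, together with an explicit constant.

\section{The Problem}

There are $m\geq1$ agents, with labels in $\mathbf m=\{1,\ldots,m\}$.
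Agent $i$ measures the output $y_i$ of
\begin{equation}\label{sys}
\dot x=Ax,\qquad y_i=C_ix,\quad i\in\mathbf m,
\end{equation}
where $x\in\R^n$ and $C_i\neq0$. The system is {\em jointly observable},
which means that the unobservable spaces of the pairs $(C_i,A)$ have
zero intersection. At time $t$, agent $i$ hears from a set
$\mathcal N_i(t)$ of {\em neighbors}, which always contains $i$. The
{\em neighbor graph} $\mathbb N(t)$ has an arc from $s$ to $i$ exactly
when $s\in\mathcal N_i(t)$. Each agent is to produce an estimate $x_i$
for which $x_i-x$ tends to zero exponentially fast.

Throughout, prime denotes transpose, $|\cdot|$ is the two-norm, and
$\avg$ is the arithmetic mean. For a list of vectors
$u=(u_1,\ldots,u_m)$ we write $\|u\|=\max_i|u_i|$.

\subsection{Background}

Both \cite{wmfl} and its journal version \cite{wlm} use the mixed matrix
norm and the contraction constant of Mou, Liu and Morse \cite{mlm},
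which refers to $(m-1)^2$ successive graphs. The result closest to our
Lemma~\ref{key} is Lemma~2 of Fullmer and Morse \cite{fm}, which covers
nonlinear paracontractions. Specialized to projections and combined with
compactness, it already gives a contraction over $m-1$ strongly
connected graphs. It supplies no value for the constant, and thus no
formula for the number of iterations or for the rate. Nedi\'c and Liu
\cite{nl} obtain geometric rates for projected averaging on regular
families of convex sets, by means of a Lyapunov function weighted with
an absolute probability sequence.

Our ingredients are classical. Identity \eqref{id} below combines
Pythagoras' theorem with the variance identity, in the manner of the
quadratic estimates in \cite{nop,nl}. Following a set of agents which
grows at every step is a standard device in the study of consensus
\cite{cma}. What this paper adds is the inequality \eqref{inv} which is
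carried along by that set. It makes the polynomials, the compactness
argument and the weights unnecessary.

\section{Observer}

This section recalls the construction in \cite{wmfl}. Its design
parameters are numbers $T>\tau>0$, an integer $q\geq1$, and gain
matrices $K_i$. Put $t_j=jT$ for $j\geq0$. The {\em event times} are
$t_1,t_2,\ldots$, and $\dot x_i=Ax_i$ on each interval $[t_j,t_{j+1})$.

\subsection{Local Observer $i$}

Let $L_i$ have full row rank and have the unobservable space of
$(C_i,A)$ as its kernel. The relations $C_i=\bar C_iL_i$ and
$L_iA=\bar A_iL_i$ determine an observable pair $(\bar C_i,\bar A_i)$.
Agent $i$ runs
\[
\dot w_i=(\bar A_i+K_i\bar C_i)w_i-K_iy_i .
\]
The error $\mu_i=w_i-L_ix$ obeys
$\dot\mu_i=(\bar A_i+K_i\bar C_i)\mu_i$. Given $\omega>0$, pole
placement therefore provides gains $K_i$ and a constant $b>0$ such that
\begin{equation}\label{mu}
|\mu_i(t)|\leq be^{-\omega t}|\mu_i(0)|,\qquad t\geq0,\ i\in\mathbf m .
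\end{equation}

\subsection{Local Parameter Estimator $i$}

Let $Q_i=L_i'(L_iL_i')^{-1}$. During $[t_j-\tau,t_j)$, $j\geq1$, agent
$i$ starts from $z_i(0)=x_i(t_j-\tau)$ and computes, for $k=1,\ldots,q$,
\begin{align}
\bar z_i(k-1)&=\avg_{s\in\mathcal N_i(\tau_k)}z_s(k-1),\label{bar}\\
z_i(k)&=(I-Q_iL_i)\bar z_i(k-1)+Q_iw_i(t_j-\tau),\label{z}
\end{align}
where $\tau_k=t_j-\tau+(k-1)\tau/q$. It then sets
$x_i(t_j)=e^{A\tau}z_i(q)$. (The division by the number of neighbors in
\eqref{bar} is missing from the corresponding display in \cite{wmfl},
but is present in the analysis there.)

Write $R_i=Q_iL_i$ and $P_i=I-R_i$. These are the orthogonal projections
on $(\ker L_i)^\perp$ and $\ker L_i$ respectively.

\section{Main Result}

Let $\zeta$ be the largest eigenvalue of $\frac12(A+A')$, and let
$\sigma$ be the smallest eigenvalue of $R_1+\cdots+R_m$. Thus
\begin{equation}\label{sigma}
\sigma|u|^2\leq\sum_{a\in\mathbf m}|R_au|^2,\qquad u\in\R^n,
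\end{equation}
and joint observability says precisely that $\sigma>0$. For $m>1$, put
$\kappa=(m-1)(2!+3!+\cdots+m!)$ and
\begin{equation}\label{theta}
\theta=\sqrt{\frac{\kappa}{\kappa+\sigma}}<1,\qquad
\eta=\theta^{\lfloor (q-1)/(m-1)\rfloor}.
\end{equation}
For $m=1$, put $\eta=0$.

\begin{theorem}\label{main}
Let \eqref{sys} be jointly observable with every $C_i\neq0$, and let
$\mathbb N(t)$ be strongly connected for all $t\geq0$. Fix any
$T>\tau>0$ and any $\lambda>0$. Choose the $K_i$ so that \eqref{mu}
holds with some $\omega>\lambda$, and choose $q$ so large that
\begin{equation}\label{q}
\eta\leq e^{-(\lambda+\zeta)T}.
\end{equation}
Then there is a constant $g>0$, independent of the graphs and of the
initial states, such that
\begin{equation}\label{bound}
|x_i(t)-x(t)|\leq e^{\zeta(t-t_j)}e^{-\lambda t_j}(\delta_x+\delta_\mu)
\end{equation}
for all $i\in\mathbf m$, $j\geq0$ and $t\in[t_j,t_{j+1})$, where
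\[
\delta_x=\max_i|x_i(0)-x(0)|,\qquad \delta_\mu=g\|\mu(0)\| .
\]
\end{theorem}

\smallskip
Theorem~1 of \cite{wmfl} is stated in the form
\begin{equation}\label{orig}
|x_i(t)-x(t)|\leq e^{-\lambda t}(\delta_x+\delta_\mu)
\end{equation}
for all $t\geq0$. That form needs a small correction on $(0,T)$, and
Theorem~\ref{main} gives all of it that is true. To see this, let
$\nu=\max\{0,\lambda+\zeta\}$.
\begin{enumerate}
\item By \eqref{bound}, inequality \eqref{orig} holds at every $t_j$,
and it holds for all $t\geq0$ once its right side is multiplied by
$e^{\nu T}$. If $\lambda\leq-\zeta$, this factor is $1$.
\item For any $\lambda>0$, a design for the rate $\lambda+\nu$ makes
\eqref{orig} hold as written for all $t\geq T$. Indeed, if $j\geq1$ then
$t-t_j\leq t_j$, so $\zeta(t-t_j)-(\lambda+\nu)t_j\leq-\lambda t$.
\item If $\lambda>-\zeta$, no design makes \eqref{orig} hold on $(0,T)$
for all initial states. Take $\mu(0)=0$, and let every $x_i(0)-x(0)$ be
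a unit eigenvector $v$ of $\frac12(A+A')$ for $\zeta$. The left side of
\eqref{orig} is then $|e^{At}v|=1+\zeta t+o(t)$, while the right side is
$1-\lambda t+o(t)$.
\end{enumerate}

The theorem in \cite{wmfl} is accompanied by the rate formula
\begin{equation}\label{old}
\lambda=\frac rT\ln\frac1\gamma-\zeta,\qquad
\gamma=1-\frac{(m-1)(1-\rho)}{m^{(m-1)^2}} .
\end{equation}
Here $r=\lfloor q/((m-1)^2+1)\rfloor$, and $\rho$ is the largest norm of
a product of $(m-1)^2$ of the $P_i$ in which each $P_i$ occurs. In
\cite{mlm,wlm} the products have one more factor, as they must when
$m=2$; either convention may be used below. Note that $\rho<1$, since a
vector whose length survives such a product is fixed by every $P_i$ and
so is zero. The next statement, which is not needed for
Theorem~\ref{main}, shows that this formula is not lost.

\begin{proposition}\label{compare}
For $m>1$, Theorem~\ref{main} remains true with $\gamma^r$ in place of
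$\eta$. In particular, \eqref{bound} holds with the $\lambda$ of
\eqref{old} whenever $\omega>\lambda>0$.
\end{proposition}

\subsection{Example}

In the three-agent example of \cite{wmfl}, $T=1$, $\zeta=0.2$, $q=45$
and $\omega=2$. The rows of $L_1$, $L_2$ and $L_3$ span the coordinate
subspaces of $\R^4$ indexed by $\{1,2\}$, $\{2\}$ and $\{3,4\}$. Hence
$R_1+R_2+R_3=\mathrm{diag}(1,2,1,1)$, so $\sigma=1$, $\kappa=16$ and
$\eta=(16/17)^{11}$. Theorem~\ref{main} guarantees the rate
$\lambda=11\ln(17/16)-0.2>0.46$. The rate reported in \cite{wmfl} for
the same observer is $0.025$.

\section{Analysis}

We begin with the error equations of the parameter estimators when the
local observers are exact.

\begin{lemma}\label{key}
Let $m>1$ and $\sigma>0$. For $k=1,\ldots,m-1$, let $\mathcal N_i^k$,
$i\in\mathbf m$, be the neighbor sets of a strongly connected graph with
a self-arc at every vertex. If $u_i(0)\in\ker L_i$ and
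\[
u_i(k)=P_i\avg_{s\in\mathcal N_i^k}u_s(k-1),\qquad i\in\mathbf m,
\]
then $\|u(m-1)\|\leq\theta\|u(0)\|$.
\end{lemma}

\pf{Lemma~\ref{key}}
By scaling, it is enough to treat $\|u(0)\|=1$. Then all of the $u_i(k)$
lie in the unit ball. Consider a single update, and abbreviate
$u=u_i(k)$ and $v_s=u_s(k-1)$. Since $u$ is an orthogonal projection of
the mean of the $v_s$, the mean of the numbers $u'v_s$ is $|u|^2$.
Expanding the square therefore gives
\begin{equation}\label{id}
1-|u|^2=\avg_{s\in\mathcal N_i^k}\bigl(|u-v_s|^2+1-|v_s|^2\bigr),
\end{equation}
and every term of this mean is nonnegative.

Fix $a\in\mathbf m$. Put $c_0=0$ and $c_k=(m-k+1)(1+c_{k-1})$, so that
$c_{m-1}=2!+\cdots+m!$. Let $\mathcal S_k$ be the set of agents $i$ for
which
\begin{equation}\label{inv}
|R_au_i(k)|^2\leq c_k\bigl(1-|u_i(k)|^2\bigr).
\end{equation}
We claim that $\mathcal S_k$ has at least $k+1$ members for
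$0\leq k\leq m-1$. This is true for $k=0$ because $a\in\mathcal S_0$.
Suppose it is true for $k-1$, and let $i$ have a neighbor in
$\mathcal S_{k-1}$. For each such neighbor $s$, the triangle and
Cauchy--Schwarz inequalities give
\begin{align*}
|R_au|^2&\leq\Bigl(|u-v_s|+\sqrt{c_{k-1}(1-|v_s|^2)}\Bigr)^2\\
&\leq(1+c_{k-1})\bigl(|u-v_s|^2+1-|v_s|^2\bigr).
\end{align*}
At most $m-k$ agents lie outside $\mathcal S_{k-1}$, so these neighbors
supply at least the fraction $1/(m-k+1)$ of the terms in \eqref{id}.
Hence $i\in\mathcal S_k$. Because of the self-arcs, $\mathcal S_k$ thus
contains $\mathcal S_{k-1}$. Because of strong connectivity, it contains
a further agent unless $\mathcal S_{k-1}=\mathbf m$. The claim follows.

So \eqref{inv} holds at $k=m-1$ for all $i$ and all $a$. The vector
$u=u_i(m-1)$ also satisfies $R_iu=0$, and \eqref{sigma} yields
\[
\sigma|u|^2\leq\sum_{a\neq i}|R_au|^2\leq\kappa(1-|u|^2).
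\]
This is the inequality $|u|\leq\theta$.
\eop

\pf{Theorem~\ref{main}}
Let $\xi_i=x_i-x$. Between event times $\dot\xi_i=A\xi_i$. Every
solution of this equation satisfies
$\frac{d}{dt}|\xi_i|^2\leq2\zeta|\xi_i|^2$, so
$|e^{At}|\leq e^{\zeta t}$ for $t\geq0$. It is therefore enough to prove
\eqref{bound} at $t=t_j$.

Fix $j\geq1$ and put $\epsilon_i(k)=z_i(k)-x(t_j-\tau)$. Then
$\epsilon_i(0)=e^{A(T-\tau)}\xi_i(t_{j-1})$ and
$\xi_i(t_j)=e^{A\tau}\epsilon_i(q)$. Substituting $w_i=L_ix+\mu_i$ in
\eqref{z} gives
\[
\epsilon_i(k)=P_i\avg_{s\in\mathcal N_i(\tau_k)}\epsilon_s(k-1)
+Q_i\mu_i(t_j-\tau).
\]
No step of the unforced recursion increases $\|\cdot\|$. From the first
step on, its $i$th vector lies in $\ker L_i$. If $m=1$ this space is
zero, and if $m>1$ Lemma~\ref{key} applies to each subsequent block of
$m-1$ steps. By superposition,
\[
\|\epsilon(q)\|\leq\eta\|\epsilon(0)\|+q\max_i|Q_i\mu_i(t_j-\tau)| .
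\]
With $h=qb\,e^{(\zeta+\omega)\tau}\max_i|Q_i|$, it follows from
\eqref{mu} and \eqref{q} that
\[
\|\xi(t_j)\|\leq e^{-\lambda T}\|\xi(t_{j-1})\|
+he^{-\omega t_j}\|\mu(0)\| .
\]
Multiply by $e^{\lambda t_j}$ and sum over the event times up to $t_j$:
\[
e^{\lambda t_j}\|\xi(t_j)\|\leq\delta_x
+h\|\mu(0)\|\sum_{l=1}^\infty e^{-(\omega-\lambda)lT}.
\]
Thus \eqref{bound} holds with $g=h/(e^{(\omega-\lambda)T}-1)$.
\eop

This completes the convergence proof. What remains is the comparison of
constants.

\pf{Proposition~\ref{compare}}
If $m=2$, every graph in Lemma~\ref{key} is complete, and
$u_i(1)=\frac12(u_i(0)+P_iP_au_a(0))$, where $a\neq i$. So the lemma
holds with $(1+\rho)/2=\gamma$ in place of $\theta$. Since $q-1\geq r$,
the preceding proof applies with $\gamma^r$ in place of $\eta$.

Now let $m\geq3$. We have
$\lfloor(q-1)/(m-1)\rfloor\geq(m-1)r\geq2r$, so $\eta\leq\gamma^r$ will
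follow from $\theta^2\leq\gamma$. We use a telescoping estimate familiar
from the theory of cyclic projections. Take a unit vector $v_0$ with
$\sum_a|R_av_0|^2=\sigma$, put $v_a=P_av_{a-1}$ for $a=1,\ldots,m$, and
let $d=1-|v_m|$. By Pythagoras' theorem,
$\sum_a|R_av_{a-1}|^2=1-|v_m|^2\leq2d$. Hence
\[
d\leq v_0'(v_0-v_m)=\sum_a(R_av_0)'(R_av_{a-1})\leq\sqrt{2\sigma d},
\]
and $d\leq2\sigma$. Repeating the factor $P_1$ does not change
$P_m\cdots P_1$, so $\rho\geq|v_m|\geq1-2\sigma$. As $\sigma\leq m$, we
obtain
\[
1-\gamma\leq\frac{2(m-1)\sigma}{m^{(m-1)^2}},\qquad
1-\theta^2\geq\frac{\sigma}{\kappa+m}.
\]
It remains to check that $2(m-1)(\kappa+m)\leq m^{(m-1)^2}$. For $m=3$
this reads $76\leq81$. For $m\geq4$, the bounds $k!\leq m^{k-1}$,
$k\leq m$, give $\kappa+m\leq m^m$. The left side is then at most
$m^{m+2}$, and $m+2\leq(m-1)^2$.
\eop

\section{Concluding Remarks}

The two main hypotheses play separate roles in the proof. Strong
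connectivity is used once, to spread \eqref{inv} through the network.
Joint observability is used once, when these inequalities are added. A
practical consequence is that $q$ can be selected from the two
eigenvalues $\sigma$ and $\zeta$, with no search over products of
projections.

The factorial in Lemma~\ref{key} cannot be removed. Take $n=2$, $A=0$,
$C_1=I$ and $C_i=[\,0\ \ 1\,]$ for $i>1$, so that $\sigma=1$. Let the
neighbors of $i$ be the agents $s\geq i-1$, and start from $u_1(0)=0$
and $u_i(0)=[\,1\ \ 0\,]'$ for $i>1$. The vector of agent $k+1$ first
changes at step $k$, when its length drops by
$1/(m(m-1)\cdots(m-k+1))$. Thus $1-|u_m(m-1)|=1/m!$, while \eqref{theta}
gives $1-\theta\geq1/(4m\cdot m!)$. In this example the guaranteed
decrease over one block of $m-1$ steps is therefore within a factor $4m$
of the true one. No claim is made that the resulting rate is optimal
over many blocks.

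As in \cite{wmfl}, the agents have been assumed to share a clock, and
delays and noise have been ignored. Asynchronous operation is studied in
\cite{wlm}.

\begin{thebibliography}{9}

\bibitem{wmfl}
L.~Wang, A.~S. Morse, D.~Fullmer, and J.~Liu.
A hybrid observer for a distributed linear system with a changing
neighbor graph.
In {\em Proc. IEEE Conference on Decision and Control}, 2017.
arXiv:1706.04235.

\bibitem{mlm}
S.~Mou, J.~Liu, and A.~S. Morse.
A distributed algorithm for solving a linear algebraic equation.
{\em IEEE Transactions on Automatic Control}, 60(11):2863--2878, 2015.
arXiv:1503.00808.

\bibitem{wlm}
L.~Wang, J.~Liu, and A.~S. Morse.
A hybrid observer for estimating the state of a distributed linear
system.
{\em Automatica}, 2022. arXiv:2208.02936.

\bibitem{fm}
D.~Fullmer and A.~S. Morse.
A distributed algorithm for computing a common fixed point of a finite
family of paracontractions.
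{\em IEEE Transactions on Automatic Control}, 2018. arXiv:1703.05233.

\bibitem{nl}
A.~Nedi\'c and J.~Liu.
Lyapunov approach to consensus problems.
arXiv:1407.7585, 2014.

\bibitem{nop}
A.~Nedi\'c, A.~Ozdaglar, and P.~A. Parrilo.
Constrained consensus and optimization in multi-agent networks.
{\em IEEE Transactions on Automatic Control}, 55(4):922--938, 2010.

\bibitem{cma}
M.~Cao, A.~S. Morse, and B.~D.~O. Anderson.
Reaching a consensus in a dynamically changing environment: a graphical
approach.
{\em SIAM Journal on Control and Optimization}, 47(2):575--600, 2008.

\end{thebibliography}

\end{document}
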